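\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,mathrsfs}

\def\bR{\mathbb{R}}
\def\eE{\mathsf{E}}
\def\eP{\mathsf{P}}
\def\eQ{\mathsf{Q}}
\def\eR{\mathsf{R}}
\def\tT{\mathtt{T}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\sF{\mathscr{F}}
\def\eps{\varepsilon}
\def\tr{\mathrm{tr}}
\def\CE{\mathrm{CE}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{The semiclassical portfolio past a caustic:\\ the loss exponent and a threshold at risk aversion two}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what happens to an investor who trades according to the WKB approximation of the optimal portfolio when the horizon is so long that the characteristics cross. The market is a uniformly elliptic diffusion on $\bR^n$ with smooth bounded coefficients, and the relative risk aversion is a constant $\gamma>1$. For the leading order policy we find the exact small noise exponent of the loss in certainty equivalent, with no assumption on the geometry of the shocks. The exponent vanishes if $\gamma\leq2$. If $\gamma>2$, any shock inside the investment period makes it positive on an open set of initial prices. The first WKB correction makes matters worse: if the first focal point is simple and falls inside the period, the corrected policy has expected utility $-\infty$ for every $\gamma>1$ and every noise level. Smoothing the leading order policy on a suitable scale, which we identify, removes the exponential loss.
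\end{abstract}

\tableofcontents

\section{Introduction}

An approximate solution to the Hamilton-Jacobi-Bellman (HJB) equation provides two things: an estimate of the value function and a policy. The accuracy of the estimate is decided near the most likely trajectory. The performance of the policy is decided on all trajectories, since a risk averse investor cares about large losses even when they are unlikely.

Chaiworawitkul, Hagan, and Lesniewski \cite{CHL14} construct portfolios from the first two terms $S^0,S^1$ of a WKB expansion in the size $\eps$ of the covariance matrix. Their construction inverts the flow map of Hamilton's equations, and this is guaranteed to be possible for short horizons only. For longer horizons the characteristics may focus and cross, and $S^0$ then has shocks. The usual response is to select the characteristic with the best action. Small noise expansions of value functions are justified in this way on regions of strong regularity, see \cite{F71}, \cite{FS86}. Prices, however, are free to leave those regions.

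In this paper, we evaluate the policies themselves. We assume smooth bounded coefficients, a uniformly positive covariance matrix, and constant relative risk aversion $\gamma>1$. The policy built from $S^0$ attains the fraction $\exp\big(-\frac{r_\gamma+o(1)}{(\gamma-1)\eps}\big)$ of the optimal certainty equivalent, where
\begin{equation*}
r_\gamma=\max_z\;\frac12\int_t^T\big(\gamma(\gamma-2)\rho^2-(\gamma-1)^2\bar\rho^{\,2}\big)ds.
\end{equation*}
Here $z$ runs over price paths, $\rho$ is the distance from $\dot z$ to the set of velocities of the best characteristics issuing from the current point, and $\bar\rho$ is the distance to the convex hull of that set. A path that slides along a shock has $\bar\rho=0<\rho$. On such a path the investor switches back and forth between portfolios and loses money, as in the stop-loss start-gain strategy \cite{CJ90}. The formula shows that this loss outweighs the improbability of sliding exactly when $\gamma>2$. For such $\gamma$, a single asset whose drift has two consecutive zeros, and a long horizon, the policy is even exponentially worse than not trading.

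We prove two further results. Firstly, if the first focal point is simple and falls inside the investment period, then the policy built from $S^0+\eps S^1$ has expected utility $-\infty$. Secondly, averaging the leading order policy over a small price range $\delta$ leaves the exponent unchanged if $\delta\ll\eps$, and removes it if $\delta\gg\eps$.

The closest earlier work concerns importance sampling. The loss of a power utility investor is a R\'enyi divergence \cite{BLP19}, and so it is determined by the moment of order $\gamma$ of a sampling weight. Vanden-Eijnden and Weare \cite{VW12} study the second moment for the feedback given by the deterministic control problem. They prove vanishing relative error and logarithmic efficiency, under restrictions on the discontinuities of the feedback; see the discussion in \cite{BH22}. The analysis in \cite{LLM17} assumes smoothness. Our formula covers their type of estimator and all moments of order $q>1$. It agrees with \cite{VW12} at $q=2$, and shows that this is the last efficient moment. We are not aware of an earlier statement of the formula, of the threshold, or of the failure of the corrected policy.

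Our proof of the formula follows the weak convergence method \cite{DE97}. That method has been applied to drifts which jump across a hyperplane \cite{BDE00} and to monotone multivalued drifts \cite{RXZ10}. In our problem the running cost is discontinuous as well, and we use the Hamilton-Jacobi equation to make it weakly continuous. The sliding paths are the generalized characteristics of \cite{AC02}, see also \cite{KS16}, \cite{CCHW24}. The idea of repairing a feedback by mollification is taken from Dupuis and Wang \cite{DW07}.

\section{\label{sec:setup}Portfolio problem and the WKB policies}

The prices of $n$ assets follow, under a measure $\eP$,
\begin{equation}
dX(s)=a(X(s))ds+\sqrt\eps\,b(X(s))dZ(s),\qquad X(t)=x,
\end{equation}
where $Z$ is an $n$-dimensional Wiener process, which generates the filtration $(\sF_s)$. We assume throughout:
\begin{itemize}
\item[(A1)] The functions $a$ and $b$ are smooth on $\bR^n$, and bounded together with all their derivatives.
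\item[(A2)] The matrix $\cC=bb^\tT$ is uniformly positive definite.
\end{itemize}
We write $\langle\xi,\xi'\rangle=\xi^\tT\cC^{-1}\xi'$ and $\|\xi\|^2=\langle\xi,\xi\rangle$, with $\cC$ evaluated at the current point. The Euclidean norm is $|\xi|$. The letters $c,K$ denote positive constants which may change from line to line.

A policy is a progressively measurable process $\pi$ with $\int_t^T|\pi|^2ds<\infty$ a.s. It specifies the holdings per unit of wealth, so that $dW=W\pi^\tT dX$, $W(t)=1$. The utility is $w^{1-\gamma}/(1-\gamma)$, with $\gamma>1$. We abbreviate $W=W(T)$, and define the certainty equivalent and the \emph{efficiency} of $\pi$ by
\begin{equation}
\CE(\pi)=\eE[W^{1-\gamma}]^{1/(1-\gamma)},\qquad \cE(\pi)=\CE(\pi)\big/\sup_{\pi'}\CE(\pi').
\end{equation}

The first two equations of the WKB hierarchy of \cite{CHL14} are
\begin{equation}\label{eq:wkb}
\begin{split}
&\dot S^0+\frac1{2\gamma}\|a+\cC\nabla S^0\|^2-\frac12\|a\|^2=0,\\
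&\dot S^1+\frac1\gamma(a+\cC\nabla S^0)^\tT\nabla S^1+\frac12\tr(\cC\nabla^2S^0)=0,
\end{split}
\end{equation}
with zero terminal values. They define the \emph{classical} and the \emph{semiclassical} policy,
\begin{equation}
\pi^0=\frac1{\gamma\eps}\big(\cC^{-1}a+\nabla S^0\big),\qquad \pi^1=\pi^0+\frac1\gamma\nabla S^1.
\end{equation}

In order to define $S^0$ for all horizons, we set
\begin{equation}\label{eq:data}
\alpha=a/\gamma,\qquad\omega=\|a\|^2/(2\gamma),\qquad g=0,
\end{equation}
and $S^0=\gamma u$, where
\begin{equation}
u(t,x)=\max_{z(t)=x}\Big\{g(z(T))-\int_t^TL(z,\dot z)ds\Big\},\qquad L=\frac12\|\dot z\|^2-\langle\alpha,\dot z\rangle+\omega.
\end{equation}
Maxima over paths are taken in $H^1([t,T],\bR^n)$. The Hamilton-Jacobi equation becomes
\begin{equation}\label{eq:hj}
\dot u+\frac12\|v\|^2=\omega,\qquad v=\alpha+\cC\nabla u.
\end{equation}
Let $\Phi_s(y)$ be the position at time $s$ of the characteristic with terminal position $y$ and terminal momentum $\nabla g(y)$, and let $J(s,y)=\det\nabla\Phi_s(y)$. We use the following standard facts, see \cite[Chapters 3 and 6]{CS04} and \cite[Chapter I]{FS06}. They hold for any $\alpha,\omega,g$ which are bounded together with all their derivatives.
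\begin{itemize}
\item[(B1)] Maximizers exist and are characteristics; in particular, they are smooth. On $[t,T]\times\bR^n$ the function $u$ is bounded and Lipschitz, and $\nabla^2u\geq-K$ in the sense of distributions.
\item[(B2)] For $s<T$, let $\cV(s,x)$ be the set of initial velocities of the maximizers issuing from $(s,x)$. The map $\cV$ is bounded, compact valued, and upper semicontinuous. The Fr\'echet subdifferential of $u$ in $(s,x)$ is
\begin{equation*}
\partial u(s,x)=\conv\big\{\big(\omega-\tfrac12\|v\|^2,\;\cC^{-1}(v-\alpha)\big):v\in\cV(s,x)\big\},
\end{equation*}
and $u$ is differentiable exactly where $\cV$ is a single point. All other points are called \emph{shocks}.
\item[(B3)] We call $(t,x)$ \emph{regular} if its maximizer $z^*$ is unique and $J(t,z^*(T))\neq0$. In this case $u$ is smooth near the graph of $z^*$. For each $t$, almost every $x$ is regular.
\end{itemize}
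Since $X(s)$ has a density, $\pi^0$ is a well defined bounded policy. Its values at the shocks are irrelevant.

Let $\eQ$ be the equivalent measure under which $X$ has no drift, and let
\begin{equation}
G=\exp\frac1\eps\Big(g(X(T))+\int_t^T\langle\alpha,dX\rangle-\int_t^T\omega\,ds\Big).
\end{equation}
With the data \eqref{eq:data} we have $d\eP/d\eQ=G^\gamma$. Every policy satisfies $\eE_\eQ[W]\leq1$. Applying H\"older's inequality to $G=(G^\gamma W^{1-\gamma})^{1/\gamma}W^{1-1/\gamma}$, we obtain
\begin{equation}\label{eq:holder}
\eE[W^{1-\gamma};B]\geq\eE_\eQ[G;B]^\gamma
\end{equation}
for every event $B$. When $B$ is the whole space, equality holds for $W=G/\eE_\eQ[G]$, which is attainable by martingale representation. A bounded policy defines a probability measure $d\eR=Wd\eQ$, under which $X$ has drift $\eps\cC\pi$. Hence
\begin{equation}\label{eq:eff}
\cE(\pi)^{1-\gamma}=\frac{\eE_\eR[(G/W)^\gamma]}{\eE_\eR[G/W]^\gamma}\,.
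\end{equation}

Finally, let $\hat\eP$ be the measure under which $X$ has drift $\alpha$. Then
\begin{equation}\label{eq:phat}
G=\frac{d\hat\eP}{d\eQ}\,\exp\frac1\eps\Big(g(X(T))+\int_t^T\big(\tfrac12\|\alpha\|^2-\omega\big)ds\Big),
\end{equation}
and the Freidlin-Wentzell theorem with Varadhan's lemma \cite{DE97} gives
\begin{equation}\label{eq:first}
\eps\log\eE_\eR[G/W]=\eps\log\eE_\eQ[G]\to u(t,x).
\end{equation}

\section{\label{sec:exp}The loss exponent}

We shall now evaluate the numerator in \eqref{eq:eff} for the classical policy, whose wealth is
\begin{equation*}
W=\exp\frac1\eps\Big(\int_t^T\langle v,dX\rangle-\frac12\int_t^T\|v\|^2ds\Big).
\end{equation*}
In this section $\alpha,\omega,g$ are arbitrary functions which are bounded with all their derivatives, and the order of the moment is any $q>1$. The choice $\omega=\frac12\|\alpha\|^2$ makes $G/W$ the importance sampling estimator of $\eE_{\hat\eP}[\exp(g(X(T))/\eps)]$ associated with the deterministic feedback.

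For a path $z$, let $\rho(s)$ and $\bar\rho(s)$ be the $\|\cdot\|$-distances from $\dot z(s)$ to $\cV(s,z(s))$ and to $\conv\cV(s,z(s))$, respectively. We set
\begin{equation}
\cA_q(z)=\frac12\int_t^T\big(q(q-2)\rho^2-(q-1)^2\bar\rho^{\,2}\big)ds,\qquad r_q(t,x)=\sup_{z(t)=x}\cA_q(z).
\end{equation}
We first record the chain rule for $u$. It shows that almost every velocity of a path is equidistant from all points of $\cV$.

\begin{proposition}\label{thm:chain}
Let $z\in H^1$ and $U(s)=u(s,z(s))$. Then, for almost every $s$,
\begin{equation}\label{eq:chain}
\dot U=\eta+p^\tT\dot z\quad\text{for all }(\eta,p)\in\partial u(s,z(s)),\qquad\text{and}\qquad\dot U=L-\frac12\rho^2.
\end{equation}
In particular, $z$ is a maximizer if and only if $\rho=0$ almost everywhere.
\end{proposition}
\begin{proof}
Where $z$ and $U$ are differentiable, $U(s+\tau)-U(s)\geq\tau(\eta+p^\tT\dot z)+o(\tau)$ for both signs of $\tau$. This gives the first identity. For the subgradient associated with $v\in\cV$ in (B2), it reads $\dot U=L-\frac12\|\dot z-v\|^2$. This gives the second identity, and the last claim follows by integrating it.
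\end{proof}

\begin{theorem}\label{thm:main}
Let $q>1$, and let $\psi$ be a bounded continuous function on $C([t,T],\bR^n)$. If $X(t)=x_\eps\to x$, then
\begin{equation}\label{eq:laplace}
\lim_{\eps\to0}\eps\log\eE_\eR\big[(G/W)^qe^{\psi(X)/\eps}\big]=qu(t,x)+\max_{z(t)=x}\big\{\cA_q(z)+\psi(z)\big\},
\end{equation}
and the maximum is attained. The function $r_q(t,\cdot)$ is continuous and nonnegative. In the portfolio problem,
\begin{equation}\label{eq:loss}
\lim_{\eps\to0}\eps\log\cE(\pi^0)=-\frac{r_\gamma(t,x)}{\gamma-1}\,,\qquad
\lim_{\eps\to0}\eps\log\CE(\pi^0)=-\frac{S^0(t,x)+r_\gamma(t,x)}{\gamma-1}\,.
\end{equation}
\end{theorem}
\begin{proof}
Let $k=q-1$. We proceed in four steps.

\smallskip\noindent
\emph{Step 1}. We first remove the stochastic integrals. Let $\tilde\eP$ be the measure under which $X$ has the bounded drift $\beta=q\alpha-kv=\alpha-k\cC\nabla u$. By Girsanov's theorem, the expectation in \eqref{eq:laplace} equals $\tilde\eE[\exp((F+\psi)/\eps)]$, where
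\begin{equation*}
F=qg(X(T))+\int_t^T\Big(\frac12\|\beta\|^2+\frac k2\|v\|^2-q\omega\Big)ds.
\end{equation*}
The coefficient of $\|v\|^2$ in the integrand is $qk/2$. We eliminate this term by means of \eqref{eq:hj}. The result is $F=F(X,\zeta)$ with $\zeta(s)=(\dot u,\nabla u)(s,X(s))$, where for $\zeta=(\eta,p)$ and $w=\alpha+\cC p$ we define
\begin{equation}\label{eq:F}
F(z,\zeta)=qg(z(T))+\int_t^T\Big(\frac{q^2}2\|\alpha\|^2-qk\langle\alpha,w\rangle+q(q-2)\omega-qk\eta\Big)ds.
\end{equation}
The point of this substitution is that $F$ is affine in $\zeta$.

\smallskip\noindent
\emph{Step 2}. For $\lambda\geq0$, a \emph{$\lambda$-trajectory} is a triple $(z,\zeta,h)$, with $z$ continuous, $\zeta=(\eta,p)$ measurable, and $h\in L^2$, such that
\begin{gather*}
\zeta(s)\in\overline{\conv}\bigcup_{|x'-z(s)|\leq\lambda}\partial u(s,x')\quad\text{a.e.},\\
\sup_s\Big|z(s)-x-\int_t^s\big(\alpha(z)-k\cC(z)p+b(z)h\big)ds'\Big|\leq\lambda.
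\end{gather*}
Its payoff is $\Pi=F(z,\zeta)+\psi(z)-\frac12\int|h|^2ds$. Note that $\zeta$ and $F+\psi$ are bounded, uniformly over all trajectories. We need two properties.

(a) \emph{A sequence of $\lambda_j$-trajectories, with $\lambda_j\to0$ and $h_j$ bounded in $L^2$, has a subsequence converging to a $0$-trajectory, uniformly in $z$ and weakly in $(\zeta,h)$. Along it, $F+\psi$ converges to its value at the limit.}

Indeed, $z_j$ is within $\lambda_j$ of a bounded sequence in $H^1$, and so a convergent subsequence exists. The integral equation and \eqref{eq:F} pass to the limit, because they are affine in $(\zeta,h)$. By Mazur's lemma, convex combinations of the tails of $(\zeta_j)$ converge to $\zeta$ almost everywhere. Since $\partial u$ is upper semicontinuous with compact convex values, $\zeta(s)\in\partial u(s,z(s))$.

(b) \emph{There is at most one $0$-trajectory with a given $h$.}

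Let $(z,\zeta)$ and $(z',\zeta')$ be two of them, and let $D=z-z'$. Then
\begin{equation*}
\dot D=-k\cC(z)(p-p')+O\big((1+|h|)|D|\big),
\end{equation*}
and $(p-p')^\tT D\geq-K|D|^2$ by (B1). Since $k>0$, the function $N=D^\tT\cC(z)^{-1}D$ satisfies $\dot N\leq K(1+|h|)N$. Hence $z=z'$. The equation now gives $p=p'$, and \eqref{eq:chain} gives $\eta=\eta'$.

Let $m(\lambda)$ be the supremum of $\Pi$ over the $\lambda$-trajectories. The function $m$ is bounded. Nearly optimal trajectories have $h$ bounded in $L^2$. Thus (a) and the weak lower semicontinuity of the norm show that $m(0)$ is attained, and that $m(\lambda)\downarrow m(0)$ as $\lambda\downarrow0$.

\smallskip\noindent
\emph{Step 3}. We compute $m(0)$. On a $0$-trajectory, $|h|=\|\dot z-q\alpha+kw\|$, and $\eta=\dot U-\langle w-\alpha,\dot z\rangle$ by \eqref{eq:chain}. Substituting these expressions, we find that the integrand of $F-\frac12\int|h|^2ds$ is
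\begin{equation*}
\begin{split}
&q(q-2)\big(\omega-\langle\alpha,\dot z\rangle\big)-qk\dot U-\frac12\|\dot z\|^2+k^2\langle w,\dot z\rangle-\frac{k^2}2\|w\|^2\\
&\qquad=q(q-2)L-qk\dot U-\frac{k^2}2\|\dot z-w\|^2\\
&\qquad=-q\dot U+\frac{q(q-2)}2\rho^2-\frac{k^2}2\|\dot z-w\|^2.
\end{split}
\end{equation*}
We have used $k^2-1=q(q-2)$, and then $L=\dot U+\frac12\rho^2$. Consequently,
\begin{equation*}
\Pi=qu(t,x)+\psi(z)+\frac12\int_t^T\big(q(q-2)\rho^2-k^2\|\dot z-w\|^2\big)ds.
\end{equation*}
By (B2), $w\in\conv\cV$, and so $\|\dot z-w\|\geq\bar\rho$. Conversely, given $z\in H^1$ with $z(t)=x$, let $w(s)$ be the point of $\conv\cV(s,z(s))$ nearest to $\dot z(s)$. This determines $p$ and $h\in L^2$. By (B2) there is an $\eta$ with $(\eta,p)\in\partial u$, and it is measurable by \eqref{eq:chain}. We obtain a $0$-trajectory with $\|\dot z-w\|=\bar\rho$. Therefore $m(0)$ is the right hand side of \eqref{eq:laplace}, and the maximum there is attained.

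\smallskip\noindent
\emph{Step 4}. The Gibbs variational principle \cite{DE97} states that
\begin{equation}\label{eq:gibbs}
\eps\log\tilde\eE\big[e^{(F+\psi)/\eps}\big]=\max_\mu\big\{\eE_\mu[F+\psi]-\eps\,\mathrm{Ent}(\mu|\tilde\eP)\big\},
\end{equation}
where $\mathrm{Ent}$ is the relative entropy. The maximizing measure has a density which is bounded above and away from zero. By martingale representation and Girsanov's theorem, under this measure
\begin{equation}\label{eq:tilt}
dX=(\beta+bh)ds+\sqrt\eps\,b\,dZ',\qquad\eps\,\mathrm{Ent}(\mu|\tilde\eP)=\frac12\eE_\mu\int_t^T|h|^2ds\leq K,
\end{equation}
with an adapted process $h$ and a Wiener process $Z'$. Thus $(X,\zeta,h)$ is almost surely a $\Lambda$-trajectory, where
\begin{equation*}
\Lambda=|x_\eps-x|+\sqrt\eps\,\sup_s\Big|\int_t^sb\,dZ'\Big|,\qquad\eE_\mu[\Lambda^2]\to0.
\end{equation*}
It follows that \eqref{eq:gibbs} equals $\eE_\mu[\Pi]\leq\eE_\mu[m(\Lambda)]\to m(0)$.

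For the lower bound, take the deterministic control $h$ of an optimal $0$-trajectory, and define $\mu$ by \eqref{eq:tilt}. By (a) and (b), the payoffs of $\lambda$-trajectories with this control tend to $m(0)$, uniformly as $\lambda\to0$. Hence $\eE_\mu[\Pi]\to m(0)$, and \eqref{eq:laplace} is proved.

The limit holds along every $x_\eps\to x$, and so it is continuous in $x$. A maximizer has $\cA_q=0$, and so $r_q\geq0$. Finally, \eqref{eq:loss} follows from \eqref{eq:eff}, \eqref{eq:first}, and $\eE[W^{1-\gamma}]=\eE_\eR[(G/W)^\gamma]$.
\end{proof}

\section{The threshold at risk aversion two}

The formula allows us to decide exactly when the exponent vanishes identically. Parts (i) and (ii) below hold for the general data of Section \ref{sec:exp}.

\begin{theorem}\label{thm:threshold}
Let $t<T$.
\begin{itemize}
\item[(i)] If $1<q\leq2$, or if there is no shock in $(t,T)\times\bR^n$, then $r_q(t,\cdot)\equiv0$.
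\item[(ii)] If $q>2$ and there is a shock in $(t,T)\times\bR^n$, then $r_q(t,\cdot)>0$ on a nonempty open set.
\item[(iii)] In the portfolio problem with $1<\gamma\leq2$, we have $\cE(\pi^0)=1-O(\eps)$ at every regular point.
\end{itemize}
\end{theorem}
\begin{proof}
(i) If $q\leq2$, the integrand of $\cA_q$ is nonpositive. If there is no shock, then $\rho=\bar\rho$ and $\cA_q=-\frac12\int\rho^2ds$.

(ii) Let $(t_1,x_1)$ be a shock. The map $\conv\cV$ is bounded and upper semicontinuous, with compact convex values. By the existence theorem for differential inclusions \cite[\S7]{F88}, there is a Lipschitz solution to
\begin{equation}\label{eq:incl}
\dot z\in\conv\cV(s,z)
\end{equation}
on $[t,t_1]$ with $z(t_1)=x_1$. We continue it beyond $t_1$ by either of two maximizers with distinct initial velocities. Both paths have $\bar\rho=0$ throughout, and $\rho=0$ after $t_1$. If $\rho$ vanished a.e. on $[t,t_1]$, both would be maximizers by Proposition \ref{thm:chain}. This is impossible, since at least one of them has a corner at $t_1$. Hence
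\begin{equation*}
r_q(t,z(t))\geq\frac{q(q-2)}2\int_t^{t_1}\rho^2ds>0,
\end{equation*}
and the claim follows by continuity.

(iii) Let $z^*$, $\ell$, and $B$ be as in Appendix \ref{sec:local}. We have $\cA_\gamma\leq0$, and equality forces \eqref{eq:incl}. Near the graph of $z^*$, this inclusion is an ordinary differential equation with a smooth right hand side. Thus equality forces $z=z^*$. For $\psi(z)=-(\ell-\sup_s|z-z^*|)^+$ the maximum in \eqref{eq:laplace}, being attained, is therefore negative. As $\psi(X)=0$ on $B^c$, condition \eqref{eq:exit} holds, and Proposition \ref{thm:local} applies.
\end{proof}

Almost all points of the open set in (ii) are regular. The failure of the policy at these points cannot be detected from the WKB coefficients along the best characteristic, all of which are smooth.

Next we show that shocks do occur in simple markets, and that the loss can exceed the entire gain from trading. Recall that the policy $\pi=0$ has $\CE=1$.

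\begin{theorem}\label{thm:ruin}
Let $n=1$, and suppose that $a$ vanishes at $x_1<x_2$ and nowhere in between. For every $\gamma>1$, there is a shock in $(t,T)\times\bR$ if $T-t$ is large. For every $\gamma>2$, there are $c,K>0$ such that, for all $x$ and all large $T-t$,
\begin{equation*}
\lim_{\eps\to0}\eps\log\CE(\pi^0)\leq-c(T-t)+K(1+x^2).
\end{equation*}
\end{theorem}
\begin{proof}
All constants in this proof are independent of the horizon. Since $\omega=\frac\gamma2\|\alpha\|^2$,
\begin{equation}\label{eq:Lbounds}
L\geq\frac{\gamma-1}2\|\alpha\|^2,\qquad L\geq(\sqrt\gamma-1)\|\alpha\|\|\dot z\|.
\end{equation}
Moving towards $x_i$ at unit speed and resting on arrival shows that $0\leq-u(s,x)\leq K|x-x_i|$. Along a maximizer, conservation of energy and the condition $\dot z(T)=\alpha$ give
\begin{equation}\label{eq:energy}
\|\dot z\|^2=\gamma\|\alpha(z)\|^2-E,\qquad E=(\gamma-1)\|\alpha(z(T))\|^2.
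\end{equation}
In particular, $\cV$ is bounded uniformly in the horizon.

Let $I$ be the middle third of $[x_1,x_2]$. By \eqref{eq:Lbounds}, a path which crosses $I$ has $\int L\,ds\geq c_0>0$. Choose $x_-\in(x_1,\min I)$ and $x_+\in(\max I,x_2)$ so close to the zeros that $-u(s,x_\pm)<c_0$ for all $s$. A maximizer issuing from $(s,x_\pm)$ cannot cross $I$. By \eqref{eq:Lbounds} and \eqref{eq:energy}, it also satisfies $(\gamma-1)E(T-s)\leq2\gamma c_0$. For large $T-s$, its speed on $[x_-,x_+]$ is thus bounded below, and it would cross $I$ if it started inwards. Hence there is a $\tau>0$ such that
\begin{equation*}
\cV(s,x_-)\subset(-\infty,0),\qquad\cV(s,x_+)\subset(0,\infty),\qquad\text{for }s\leq T-\tau.
\end{equation*}

Solve \eqref{eq:incl} backwards from a point of $I$ at time $T-\tau$. By these sign conditions and upper semicontinuity, the solution stays in $[x_-,x_+]$, where $L\geq c$. Continue it after $T-\tau$ by a maximizer. The resulting path has $\bar\rho=0$ and
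\begin{equation*}
\frac12\int_t^T\rho^2ds=\int_t^TL\,ds+u(t,z(t))\geq c(T-t)-K.
\end{equation*}
For large $T-t$ we get $\rho\neq\bar\rho$ on a set of positive measure, and so there is a shock.

Now let $\gamma>2$. Replace the path on $[t,t+1]$ by the segment from $x$ to $z(t+1)$. This changes $\cA_\gamma$ by at most $K(1+x^2)$. Hence $S^0+r_\gamma\geq c(T-t)-K(1+x^2)$, and \eqref{eq:loss} completes the proof.
\end{proof}

\section{The semiclassical policy at a focal point}

We now include the correction $S^1$. In this section $\eps>0$ is fixed, and constants may depend on it.

Suppose that, going backwards from $T$, the Jacobian first vanishes at $(t_c,y_c)$. That is, $J>0$ on $(t_c,T]\times\bR^n$, and $J(t_c,y_c)=0$. We call this first focal point \emph{simple} if
\begin{itemize}
\item[(C1)] $\nabla\Phi_{t_c}(y_c)$ has rank $n-1$, and
\item[(C2)] $\Phi_{t_c}$ is not constant on any smooth arc which has $y_c$ as an interior point.
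\end{itemize}
The usual birth of a cusp, with local form $(y_1,y')\mapsto(y_1^3+|y'|^2y_1,y')$, is simple. If $n=1$ and a first focal point exists, then a simple one exists. Indeed, $\Phi_{t_c}$ is monotone and proper, and we can take an endpoint of the fiber through $y_c$. For example, by periodicity and Theorem \ref{thm:ruin}, the market $a(x)=\sin x$, $b=1$ has a simple first focal point for every $\gamma>1$. We do not treat focal points of higher corank.

For $s>t_c$, the map $\Phi_s$ is a proper local diffeomorphism of $\bR^n$, and hence a diffeomorphism. Thus $S^0$, $S^1$, and $\pi^1$ are smooth on $(t_c,T]\times\bR^n$, where they are given by the construction of \cite{CHL14}. The next theorem uses $\pi^1$ on this region only. It is therefore independent of how the policy is extended across the caustic.

\begin{theorem}\label{thm:focal}
Let $\gamma>1$, $\eps>0$, and $x\in\bR^n$. Assume that there is a simple first focal point, and that $t<t_c$. Then there are $c,\sigma_0>0$ such that, for $0<\sigma<\sigma_0$, every policy $\pi$ which agrees with $\pi^1$ during $[t_c+\sigma,t_c+3\sigma]$ satisfies
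\begin{equation*}
\CE(\pi)\leq\exp\big(-c/\sqrt\sigma\big).
\end{equation*}
In particular, every policy which agrees with $\pi^1$ during $(t_c,T]$ has expected utility $-\infty$.
\end{theorem}
Policies of the latter kind exist, as $\pi^1$ is almost surely bounded on $(t_c,T]$, see Appendix \ref{sec:growth}.

\medskip
\begin{proof}
Let $k=\gamma-1$, $x_c=\Phi_{t_c}(y_c)$, $s_j=t_c+j\sigma$, and $B=\{|X(s_1)-x_c|\leq\sqrt\sigma\}$. We use Aronson's bound \cite{A68}: under $\eP$ and under $\hat\eP$, the transition density of $X$ from $x'$ to $x''$ in time $\theta\leq T-t$ is at least $c\theta^{-n/2}\exp(-K|x''-x'|^2/\theta)$.

We first bound the effect of arbitrary trading outside the given interval. Apply \eqref{eq:holder} and \eqref{eq:phat} on $[t,s_1]$, and conditionally on $[\tau,T]$, where $\tau$ is any stopping time. Since $t<t_c$, this gives
\begin{equation}\label{eq:ends}
\eE[W(s_1)^{-k};B]\geq c\,\hat\eP(B)^\gamma\geq c\sigma^{n\gamma/2},\qquad\eE[W^{-k}|\sF_\tau]\geq cW(\tau)^{-k}.
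\end{equation}

Let $\tau_N$ be the smaller of $s_3$ and the first time after $s_1$ at which $|X-x_c|\geq N$. On $B$, the policy is bounded during $[s_1,\tau_N]$. As $\pi^0$ is bounded everywhere, Jensen's inequality yields
\begin{equation*}
\begin{split}
\log\eE\big[(W(\tau_N)/W(s_1))^{-k}\big|\sF_{s_1}\big]
&\geq k\,\eE\Big[\int_{s_1}^{\tau_N}\Big(\frac\eps2\pi^\tT\cC\pi-\pi^\tT a\Big)ds\Big|\sF_{s_1}\Big]\\
&\geq c\,\eE\Big[\int_{s_1}^{\tau_N}|\nabla S^1|^2ds\Big|\sF_{s_1}\Big]-K.
\end{split}
\end{equation*}
We combine this with the second bound in \eqref{eq:ends}, and let $N\to\infty$. On $B$, we obtain
\begin{equation*}
\eE[W^{-k}|\sF_{s_1}]\geq cW(s_1)^{-k}\exp\Big(c\,\eE\Big[\int_{s_2}^{s_3}|\nabla S^1|^2ds\Big|\sF_{s_1}\Big]\Big).
\end{equation*}
On $B$, and for $s\in[s_2,s_3]$, the conditional density of $X(s)$ is at least $c\sigma^{-n/2}$ within distance $K\sqrt\sigma$ of $x_c$. By Proposition \ref{thm:growth}, the conditional expectation in the exponent is at least
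\begin{equation*}
c\,\sigma\cdot\sigma^{-n/2}\cdot\sigma^{(n-3)/2}=c/\sqrt\sigma.
\end{equation*}
The first bound in \eqref{eq:ends} now gives $\eE[W^{-k}]\geq c\sigma^{n\gamma/2}\exp(c/\sqrt\sigma)$. This proves the estimate, and the last claim follows as $\sigma\to0$.
\end{proof}

\section{Smoothing the classical policy}

Let $\chi$ be a smooth even probability density which is positive exactly on the open unit ball, and let $\chi_\delta(x)=\delta^{-n}\chi(x/\delta)$. We set $u_\delta=u*\chi_\delta$, with convolution in $x$ only, and consider the policy
\begin{equation}
\pi_\delta=\frac1\eps\big(\cC^{-1}\alpha+\nabla u_\delta\big).
\end{equation}
It averages the classical hedging demand over nearby prices. The critical width turns out to be $\eps$.

\begin{theorem}\label{thm:smooth}
Let $\gamma>1$, and let $\delta=\delta(\eps)\to0$.
\begin{itemize}
\item[(i)] If $\delta/\eps\to0$, then $\eps\log\cE(\pi_\delta)\to-r_\gamma(t,x)/(\gamma-1)$ at every point.
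\item[(ii)] If $\delta/\eps\to\infty$, then $\eps\log\cE(\pi_\delta)\to0$ at every point.
\item[(iii)] If $\delta=\sqrt\eps$, then $\cE(\pi_\delta)=1-O(\eps)$ at every regular point.
\end{itemize}
\end{theorem}
\begin{proof}
By (B2), (B3), and dominated convergence, $u_\delta$ is of class $C^{1,2}$. Let
\begin{equation*}
\cR_\delta=\dot u_\delta+\frac12\|\alpha+\cC\nabla u_\delta\|^2-\omega.
\end{equation*}
Since $u_\delta(T,\cdot)=0$, It\^o's formula shows that the wealth of $\pi_\delta$ satisfies
\begin{equation}\label{eq:ito}
\frac GW=\exp\Big(\frac{u_\delta(t,x)}\eps+\int_t^Tf(s,X(s))ds\Big),\qquad f=\frac{\cR_\delta}\eps+\frac12\tr(\cC\nabla^2u_\delta).
\end{equation}
Averaging \eqref{eq:hj}, with the coefficients and the norm frozen at $x$, we find
\begin{equation}\label{eq:defect}
\cR_\delta(s,x)=-\frac12\int\big\|\cC(x)\big(\nabla u(s,x')-\nabla u_\delta(s,x)\big)\big\|^2\chi_\delta(x-x')dx'+O(\delta).
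\end{equation}
Thus $\cR_\delta\leq K\delta$. Also $|u_\delta-u|\leq K\delta$ and $|\nabla^2u_\delta|\leq K/\delta$. Hence, almost surely,
\begin{equation}\label{eq:pathwise}
\eps\log(G/W)\leq u(t,x)+K\delta+K\eps/\delta.
\end{equation}
Together with \eqref{eq:eff} and \eqref{eq:first}, this proves (ii). For $\delta=\sqrt\eps$, the bound \eqref{eq:pathwise} and the first part of Proposition \ref{thm:local} imply \eqref{eq:exit}. This proves (iii).

For (i), we repeat the proof of Theorem \ref{thm:main} with $q=\gamma$ and $\zeta=(\dot u_\delta,\nabla u_\delta)(s,X(s))$. There are two changes: $\Lambda$ increases by $\delta$, and $F$ acquires the bounded term $qk\int\cR_\delta\,ds$. It suffices to show that the expectation of this term tends to zero under the measures \eqref{eq:tilt}.

Since $\nabla u$ is bounded, \eqref{eq:defect} and the Poincar\'e inequality for functions of bounded variation give
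\begin{equation*}
|\cR_\delta(s,x)|\leq K\delta+K\delta^{1-n}\,|\nabla^2u(s,\cdot)|\big(\{|x'-x|<\delta\}\big).
\end{equation*}
By (B1) and (A2), the measure $|\nabla^2u|$ is at most a constant times the nonnegative measure $\tr(\cC(x)\nabla^2u)+K$. Moreover, $\chi_{2\delta}\geq c\delta^{-n}$ on the ball of radius $\delta$. Therefore
\begin{equation*}
|\cR_\delta|\leq K\delta\big(K+\tr(\cC\nabla^2u_{2\delta})\big).
\end{equation*}
The function $u_{2\delta}$ and its first derivatives are bounded uniformly in $\delta$. Applying It\^o's formula to it under \eqref{eq:tilt}, we get $\eps\,\eE_\mu\int\tr(\cC\nabla^2u_{2\delta})ds\leq K$. Hence $\eE_\mu\int|\cR_\delta|ds\leq K\delta/\eps\to0$.
\end{proof}

\appendix

\section{\label{sec:local}Estimates near a regular characteristic}

The following is a version of the familiar argument for vanishing relative error, cf. \cite{VW12}. Let $(t,x)$ be regular, with maximizer $z^*$. Choose $\ell>0$ so that $u$ is smooth on the closed tube of radius $2\ell$ around $z^*$, and let $B=\{\sup_s|X-z^*|<\ell\}$. We put $u_0=u$ and $\pi_0=\pi^0$.

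\begin{proposition}\label{thm:local}
Consider the policy $\pi_\delta$, with $\delta=0$ or $\delta=\sqrt\eps$. Then $\eR(B^c)\leq Ke^{-c/\eps}$. If, in addition,
\begin{equation}\label{eq:exit}
\limsup_{\eps\to0}\eps\log\eE_\eR[(G/W)^\gamma;B^c]<\gamma u(t,x),
\end{equation}
then $\cE(\pi_\delta)=1-O(\eps)$.
\end{proposition}
\begin{proof}
Since $\chi$ is even, $u_\delta-u$ and each of its derivatives are $O(\eps)$ on the tube of radius $\ell$. There, the drift of $X$ under $\eR$ is $v+O(\eps)$, and $v$ is Lipschitz. Let $M$ be the martingale part of $X$; its quadratic variation is $O(\eps)$. Until the exit from the tube, Gronwall's inequality gives $|X-z^*|\leq K(\eps+\sup|M|)$. The exponential martingale inequality proves the first claim, and Doob's inequality gives $\eE_\eR[\sup|X-z^*|^2;B]\leq K\eps$.

Identity \eqref{eq:ito} holds on $B$, by localization if $\delta=0$. On the tube, $f$ and $\nabla f$ are bounded uniformly in $\eps$. Hence $G/W=Ne^Y$ on $B$, where $N$ is deterministic and comparable to $e^{u(t,x)/\eps}$, and
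\begin{equation*}
Y=\int_t^T\big(f(s,X)-f(s,z^*)\big)ds,\qquad|Y|\leq K,\qquad\eE_\eR[Y^2;B]\leq K\eps.
\end{equation*}
Let $\nu=\eE_\eR[Y;B]$, which is $O(\sqrt\eps)$. Expanding the exponential and using \eqref{eq:exit}, we obtain
\begin{equation*}
\eE_\eR[G/W]\geq N\big(1+\nu-K\eps\big),\qquad\eE_\eR[(G/W)^\gamma]\leq N^\gamma\big(1+\gamma\nu+K\eps\big).
\end{equation*}
The terms linear in $\nu$ cancel in \eqref{eq:eff}.
\end{proof}

\section{\label{sec:growth}Growth of the first correction near a focal point}

For $s>t_c$, we have along a characteristic
\begin{equation*}
\partial_s\log J=\mathrm{div}\,v=\tr(\cC\nabla^2u)+\mathrm{div}\,\alpha+\sum\nolimits_{i,j}\partial_i\cC_{ij}\,\partial_ju.
\end{equation*}
The last two terms are bounded, and they are smooth functions of the position and the momentum. Integrating the second equation in \eqref{eq:wkb}, we obtain
\begin{equation}\label{eq:s1}
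S^1(s,\Phi_s(y))=-\frac\gamma2\log J(s,y)+R(s,y),
\end{equation}
where $R$ is smooth and bounded on $[t_c,T]\times\bR^n$.

By Sard's theorem, $X(t_c)$ is almost surely a regular value of the proper map $\Phi_{t_c}$. Then $J(s,\Phi_s^{-1}(X(s)))$ stays away from zero as $s\downarrow t_c$. By \eqref{eq:s1}, $\pi^1(s,X(s))$ is almost surely bounded on $(t_c,T]$.

\begin{proposition}\label{thm:growth}
Let $(t_c,y_c)$ be a simple first focal point, and let $x_c=\Phi_{t_c}(y_c)$. There are $c,K>0$ such that, for all small $\sigma>0$,
\begin{equation*}
\int_{|x-x_c|\leq K\sqrt\sigma}|\nabla S^1(t_c+\sigma,x)|^2dx\geq c\,\sigma^{(n-3)/2}.
\end{equation*}
\end{proposition}
\begin{proof}
By (C1), we can translate and rotate the axes so that $y_c=x_c=0$, the kernel of $\nabla\Phi_{t_c}(0)$ is the $y_1$-axis, and its range is $\{x_1=0\}$. Write $x=(x_1,x')$. By the inverse function theorem, $(y_1,x')$ serve as coordinates in place of $y$, on a fixed box and for all $s$ near $t_c$. In these coordinates, $\Phi_s$ takes the form
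\begin{equation*}
(y_1,x')\mapsto(\phi(s,y_1,x'),x'),
\end{equation*}
where $\phi$ is smooth and $|\partial\phi/\partial y_1|$ is comparable to $J$.

The function $J(t_c,\cdot)$ is nonnegative and vanishes at $0$. Hence $J(t_c+\sigma,y)\leq K(\sigma+|y|^2)$. Fix $s=t_c+\sigma$ and $|x'|\leq\sqrt\sigma$. At $y_1=0$ we then have $J\leq K_0\sigma$ and $|\phi|\leq K\sqrt\sigma$. By (C2), $\phi(t_c,\cdot,0)$ is not constant. Thus there is a fixed $\bar y_1$ such that $J\geq c$ at $(s,\bar y_1,x')$, for all small $\sigma$.

Choose $A>1$ with $\frac\gamma2\log A\geq1+2\sup|R|$. Move $y_1$ from $0$ towards $\bar y_1$ until $J$ first equals $AK_0\sigma$. The image of this arc is a segment parallel to the $x_1$-axis, of length at most $K\sigma$. By \eqref{eq:s1}, the values of $S^1$ at its endpoints differ by at least $1$. The Cauchy-Schwarz inequality gives $\int|\partial S^1/\partial x_1|^2dx_1\geq c/\sigma$ on the segment. Integrating over $|x'|\leq\sqrt\sigma$ proves the claim.
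\end{proof}

\end{document}
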